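# Stability of DC Microgrids with Nested Nonlinear Control: A Sharp Leakage Threshold without Time-Scale Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested nonlinear controllers keep the converter voltages of a DC microgrid within prescribed limits while steering the currents towards proportional sharing. The global exponential stability (G.E.S.) theorem of Skaga, Sadabadi and Bergna-Diaz for such a controller requires fast communication and a large permanent leakage. This paper removes the first requirement, for RLC networks with constant-impedance and constant-current loads and connected, undirected, delay-free communication. If the leakage of each generator exceeds an explicit threshold, the closed loop is G.E.S. for all time constants, communication graphs and electrical networks. The threshold is sharp for this network-independent guarantee. If one generator is strictly below it, some choice of time constants, graph, network and load currents is unstable. Moreover, some microgrid built from copies of the same generators is unstable however fast they communicate. The permanent leakage can be removed instead, at the price of integrators that are slow relative to the given network and outer loop, when the ratings are equal or the outer loop is weighted by the ratings.

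**Highlights**

- One scalar inequality per generator gives G.E.S. on all time-scales.
- Fast communication cannot lower the threshold for a certificate covering all networks and all numbers of generators.
- Slow integrators give G.E.S. with zero permanent leakage, for equal ratings or a rating-weighted outer loop.

**Keywords:** DC microgrids; nested nonlinear control; global exponential stability; dissipativity; current sharing.

## 1. Introduction

The distributed generators (DGs) of a DC microgrid should share the load in proportion to their ratings, and each converter should respect its voltage limits at all times. Since generators and lines are added and removed during operation, a useful stability certificate should depend as little as possible on the network and on the speed of communication.

### 1.1 Literature Review and Research Gap

Abdolmaleki and Bergna-Diaz [4] addressed both objectives by nesting a saturated local integrator inside a distributed averaging loop, without a stability proof. A related AC controller was analyzed by singular perturbations in [5].

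For the DC system, Skaga, Sadabadi and Bergna-Diaz [1, Theorem 2] give a G.E.S. certificate under two hypotheses: the outer loop is sufficiently fast, and a permanent leakage in the integrators satisfies a matrix inequality. The same authors treat slow communication in [2] and slow integrators in [3]. Both papers modify the controller and add a leakage to the outer loop. The first also needs a monotonicity condition on a steady-state map. The second uses Geršgorin-type tuning conditions and a feedthrough term that relaxes voltage containment.

All three results assume a time-scale separation. This leaves open whether a separation is needed, and how much leakage is necessary. The second question matters because leakage causes a steady-state sharing error.

### 1.2 Contribution

Let $a_i$ and $R_i$ be the rated current and resistance of DG $i$, and let $d_i$ be its smallest incremental leakage divided by its integral gain. Define

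$$
r_i=R_ia_i^2,\qquad r_0=\min_i r_i,\qquad d_i^\star=\frac{a_i}{4\left(r_0+\sqrt{r_0r_i}\right)}. \tag{1}
$$

For the model of [1], recalled in Section 2, we prove the following.

1. If $d_i>d_i^\star$ for all $i$, the closed loop is G.E.S. for all time constants, connected graphs and networks (Theorem 1).
2. If $d_i<d_i^\star$ for some $i$, this guarantee fails. It also fails under arbitrarily fast communication, once the number of copies of each DG is unrestricted (Theorem 2). The case of equality is not treated.
3. For a fixed set of DGs, two further certificates hold. One is valid on all time-scales and uses the communication graph. The other assumes fast communication and contains the condition of [1] (Theorem 3).
4. With equal ratings, or with arbitrary ratings and one rescaled local gain, sufficiently slow integrators give G.E.S. without permanent leakage. The required speed depends on the network and the outer loop (Theorem 4).

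The storage functions for the network and the integrators are those of [1]. Combining three dissipation inequalities around a loop follows the secant criterion of Arcak and Sontag [6]. Destabilizing a non-passive device by a passive environment goes back to Colgate and Hogan [7]; see also [8]. Here the threshold is computed for heterogeneous DGs, and the destabilizing environment is built within the microgrid model. Theorem 4 draws on low-gain integral control [9], the Popov multiplier, and the use of M-matrices in saturated networks [10].

Section 2 gives the model, Section 3 the results and proofs, and Section 4 their application to the test system of [1]. Section 5 concludes.

## 2. System Modeling and Control Framework

There are $n\ge2$ DGs. We write $\mathbb I$ for the identity, $\mathbf 1$ for the vector of ones, $\mathrm j$ for the imaginary unit, and $\Pi=\mathbb I-\mathbf 1\mathbf 1^\top/n$. The Euclidean norm and its induced matrix norm are denoted by $|\cdot|$, and $\|f\|_t^2=\int_0^t|f|^2$. A bar denotes an equilibrium value and a tilde the deviation from it.

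### 2.1 Dynamical Model of Microgrids

The generator currents $I$, line currents $I^{\mathcal E}$ and bus voltages $V$ obey

$$
\begin{aligned}
L^{\mathcal G}\dot I&=u-\beta^{\mathcal G}V-RI,\\
L^{\mathcal E}\dot I^{\mathcal E}&=-\beta^{\mathcal E}V-R^{\mathcal E}I^{\mathcal E},\\
C^{\mathcal N}\dot V&=\beta^{\mathcal E\top}I^{\mathcal E}+\beta^{\mathcal G\top}I-G^{\rm cte}V-I^{\rm cte}.
\end{aligned}\tag{2}
$$

Here $\beta^{\mathcal E}$ is the line–bus incidence matrix, and row $i$ of $\beta^{\mathcal G}$ is the indicator of the bus of DG $i$. A *network* is a choice of buses, lines, loads and DG locations. Its nodal admittance is

$$
N(s)=sC^{\mathcal N}+G^{\rm cte}+\beta^{\mathcal E\top}(sL^{\mathcal E}+R^{\mathcal E})^{-1}\beta^{\mathcal E}.
$$

The transfer matrix of (2) from $u$ to $I$ is denoted by $Y(s)$.

### 2.2 Nested Control Framework

Let $\Lambda=\mathrm{diag}(1/a_i)$, $y=\Lambda I$ and $e=y-\lambda$. The inner loop is

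$$
\begin{aligned}
u_i&=\omega(v_i)=V^*+\Delta\tanh(v_i/\Delta),\\
\tau_i\dot v_i&=-\rho(v_i)v_i-B_i(v_i-v_i^*)-K_ie_i,\\
\rho(v)&=\alpha\left(1+\tfrac12\left[\tanh (b(v-v_{\rm pos}))-\tanh (b(v+v_{\rm pos}))\right]\right),
\end{aligned}\tag{3}
$$

where $B_i$ is the permanent leakage. Voltage containment, $|u_i-V^*|<\Delta$, holds by construction. The outer loop is

$$
\tau_p\dot\lambda=We-\mathcal L\zeta-k\mathcal L\lambda,\qquad \tau_d\dot\zeta=\mathcal L\lambda. \tag{4}
$$

The controller of [1] has $W=\mathbb I$. Other weights $W=\mathrm{diag}(w_i)$ appear only as optional variants in Theorems 1 and 4.

**Assumption 1 (Standing hypotheses).** The matrices $L^{\mathcal G},R,L^{\mathcal E},R^{\mathcal E},C^{\mathcal N},G^{\rm cte},\tau_p,\tau_d,W$ are diagonal and positive definite. The constants $a_i,\tau_i,K_i,\Delta,\alpha,b,v_{\rm pos}$ are positive, and $B_i,k\ge0$. The vectors $I^{\rm cte}$ and $v^*$ are arbitrary real constants. The matrix $\mathcal L$ is the Laplacian of a connected, undirected, weighted graph.

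### 2.3 Closed-Loop DC Microgrid Dynamics

Put

$$
\sigma_i=\frac{\tau_i}{K_i},\quad \gamma_i(v)=\frac{\rho(v)v+B_i(v-v_i^*)}{K_i},\quad d_i=\frac{B_i+\rho(0)}{K_i},\quad c_i=\frac{a_i}{d_i}.
$$

The integrator then reads $\sigma_i\dot v_i=-\gamma_i(v_i)-e_i$. Note that $\rho(0)=\alpha(1-\tanh(bv_{\rm pos}))$ is positive, though typically very small.

Let $X$ be the full state of (2)–(4). The quantity $\mathbf 1^\top\tau_d\zeta$ is conserved, and adding a multiple of $\mathbf 1$ to $\zeta$ affects no other variable. We therefore always work on a fixed level set of this quantity. The closed loop is *G.E.S.* if it has an equilibrium there and, for some $C,\epsilon>0$, every solution on the level set satisfies $|\tilde X(t)|\le C\mathrm e^{-\epsilon t}|\tilde X(0)|$. This equilibrium is then unique.

## 3. System Steady State and Stability Assessment

### 3.1 Equilibrium Analysis

Let $\Pi_W=\mathbb I-\mathbf 1\mathbf 1^\top W/(\mathbf 1^\top W\mathbf 1)$.

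**Lemma 1 (Slopes and equilibria).** *Each $\gamma_i'$ is bounded, and $\gamma_i'\ge\gamma_i'(0)=d_i$. An equilibrium exists, and every equilibrium satisfies, for some $\lambda_s\in\mathbb R$,*

$$
\bar\lambda=\lambda_s\mathbf 1,\qquad \bar I_i/a_i-\lambda_s=-\gamma_i(\bar v_i). \tag{5}
$$

*Proof.* The function $\rho$ is even and bounded. For $v\ge0$,

$$
\rho'(v)=\tfrac{\alpha b}{2}\left[\mathrm{sech}^2(b(v-v_{\rm pos}))-\mathrm{sech}^2(b(v+v_{\rm pos}))\right]\ge0 .
$$

Hence $\rho+v\rho'\ge\rho(0)$, with equality at $0$. Also $v\rho'$ is bounded.

At equilibrium, (4) is equivalent to $\bar\lambda=\lambda_s\mathbf 1$ and $\mathcal L\bar\zeta=W\bar e$. The latter is solvable exactly when $\bar e=\Pi_W\bar y$. By (2), $\bar y$ is an affine function of the bounded vector $\omega(\bar v)$. The remaining equation, $\bar v=\gamma^{-1}(-\Pi_W\bar y)$, has a continuous and bounded right side, so Brouwer's theorem gives a solution. ∎

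### 3.2 Incremental Estimates

Fix an equilibrium and set $\Omega_i=\omega(v_i)-\omega(\bar v_i)$ and $\Gamma_i=\gamma_i(v_i)-\gamma_i(\bar v_i)$. Define

$$
\begin{aligned}
H_e&=\tfrac12\left(\tilde I^\top L^{\mathcal G}\tilde I+\tilde I^{\mathcal E\top}L^{\mathcal E}\tilde I^{\mathcal E}+\tilde V^\top C^{\mathcal N}\tilde V\right),\\
H_c&=\tfrac12\left(\tilde\lambda^\top\tau_p\tilde\lambda+\tilde\zeta^\top\tau_d\tilde\zeta\right),\qquad
S_i=\sigma_i\int_{\bar v_i}^{v_i}\left(\omega(s)-\omega(\bar v_i)\right)ds .
\end{aligned}
$$

Since $0<\omega'\le1$, we have $\sigma_i\Omega_i^2/2\le S_i\le\sigma_i\tilde v_i^2/2$ and $\Omega_i\Gamma_i\ge d_i\Omega_i^2$. Differentiation gives

$$
\begin{aligned}
\dot H_e&\le\tilde I^\top\Omega-\tilde I^\top R\tilde I=\sum_i\left(a_i\Omega_i\tilde y_i-r_i\tilde y_i^2\right),\\
\dot H_c&=\tilde\lambda^\top W\tilde e-k\tilde\lambda^\top\mathcal L\tilde\lambda,\\
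\dot S_i&\le-d_i\Omega_i^2-\Omega_i\tilde e_i .
\end{aligned}\tag{6}
$$

The vector $z=(\tilde I,\tilde I^{\mathcal E},\tilde V,\tilde\lambda,\tilde\zeta)$, restricted to $\mathbf 1^\top\tau_d\tilde\zeta=0$, obeys a linear system

$$
\dot z=\mathcal Az+\mathcal B\Omega. \tag{7}
$$

The matrix $\mathcal A$ is Hurwitz, because (7) is a cascade of two stable systems. The network has losses in every state. For the outer loop with $\tilde y=0$, we have $\dot H_c\le-\tilde\lambda^\top W\tilde\lambda$, and $\tilde\lambda\equiv0$ forces $\tilde\zeta=0$, so LaSalle's principle applies.

The next lemma is a standard passage from an integral bound to exponential decay; compare [11].

**Lemma 2 (Integral criterion).** *Suppose that $\|\Omega\|_t\le C|\tilde X(0)|$ for all solutions and all $t$, with one constant $C$. Then the closed loop is G.E.S.*

*Proof.* By (7), a bound of the same form holds for $z$. It also holds for $\tilde v$, since

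$$
\tfrac{d}{dt}(\sigma_i\tilde v_i^2)\le-d_i\tilde v_i^2+\tilde e_i^2/d_i .
$$

Thus $\|\tilde X\|_t^2\le C_1|\tilde X(0)|^2$. The vector field has a global Lipschitz constant $\ell$, so

$$
|\tilde X(t)|^2\le|\tilde X(0)|^2+2\ell\|\tilde X\|_t^2\le C_2|\tilde X(0)|^2 .
$$

By time invariance, $|\tilde X(t)|^2\le C_2|\tilde X(t')|^2$ for $t'\le t$. Integrating over $t'$ gives $t|\tilde X(t)|^2\le C_1C_2|\tilde X(0)|^2$. Hence $|\tilde X|$ is at least halved over every interval of length $4C_1C_2$. ∎

For $W=\mathbb I$, the transfer matrix of (4) from $\tilde y$ to $\tilde\lambda$ is

$$
T(s)=(\mathbb I+M(s))^{-1},\qquad M(s)=s\tau_p+k\mathcal L+s^{-1}\mathcal L\tau_d^{-1}\mathcal L .
$$

**Lemma 3 (Averaging error).** *Let all entries of $\tau_p$ and $\tau_d$ be at most $\bar\tau$. There is a constant $C$, depending only on $n$, $k$ and $\mathcal L$, such that*

$$
|T(s)-(\mathbb I-\Pi)|\le C\bar\tau|s|\qquad(\mathrm{Re}\,s\ge0,\ s\ne0).
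$$

*Proof.* The Hermitian part of $M(s)$ is positive semidefinite, so $|T(s)|\le1$. This settles the case $\bar\tau|s|\ge1$.

Otherwise, take $y\in\mathbb C^n$ and put $\lambda=T(s)y$ and $\zeta=(s\tau_d)^{-1}\mathcal L\lambda$. Then

$$
\mathcal L\zeta=y-\lambda-k\mathcal L\lambda-s\tau_p\lambda,
$$

so $|\mathcal L\zeta|\le(3+k|\mathcal L|)|y|$. The identity $\mathbf 1^\top\tau_d\zeta=0$ gives $|\zeta|\le(1+\sqrt n)|\Pi\zeta|\le C|y|$. The equations $\mathcal L\lambda=s\tau_d\zeta$ and $\mathbf 1^\top(y-\lambda)=s\mathbf 1^\top\tau_p\lambda$ now bound $\Pi\lambda$ and $(\mathbb I-\Pi)(\lambda-y)$ by $C\bar\tau|s||y|$. ∎

### 3.3 Stability without Time-Scale Separation

**Theorem 1 (G.E.S. on all time-scales).** *Let Assumption 1 hold with $W=\mathbb I$. If*

$$
\frac{B_i+\rho(0)}{K_i}>\frac{a_i}{4\left(r_0+\sqrt{r_0r_i}\right)}\qquad\text{for all }i, \tag{8}
$$

*then (2)–(4) is G.E.S. for every network, every connected communication graph, every $k\ge0$ and all positive $\tau_i,\tau_p,\tau_d$.*

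*For $W=\mathrm{diag}(r_i)$, the same conclusion holds under the purely local condition $d_i>1/(8R_ia_i)$ for all $i$.*

*Proof.* Let $W=\mathbb I$. For $\nu>0$ and $p_i\ge0$, put $U=H_e+\nu H_c+\sum_ip_ia_iS_i$. Then $0\le U\le C|\tilde X|^2$, and (6) gives

$$
-\dot U\ge\sum_iq_i+\nu k\tilde\lambda^\top\mathcal L\tilde\lambda, \tag{9}
$$

where

$$
q_i=r_i\tilde y_i^2-a_i\Omega_i\tilde y_i-\nu\tilde\lambda_i\tilde e_i+p_ia_i\left(d_i\Omega_i^2+\Omega_i\tilde e_i\right).
$$

Choose $\nu=4r_0$ and $p_i=\sqrt{\nu/r_i}\le2$. Fix $i$ and write $p=p_i$, $\hat u=a_i\Omega_i/r_i$ and $\hat e=p\tilde e_i$. Using $\tilde\lambda_i=\tilde y_i-\tilde e_i$, we obtain

$$
\begin{aligned}
\frac{q_i}{r_i}&=\tilde y_i^2+\hat e^2-p\tilde y_i\hat e-\hat u(\tilde y_i-\hat e)+\frac{pr_i}{c_i}\hat u^2\\
&=\frac{2+p}{4}\left(\tilde y_i-\hat e-\frac{2\hat u}{2+p}\right)^2+\frac{2-p}{4}(\tilde y_i+\hat e)^2+\left(\frac{pr_i}{c_i}-\frac1{2+p}\right)\hat u^2 .
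\end{aligned}
$$

The last coefficient is positive exactly when

$$
c_i<r_ip(2+p)=4\left(r_0+\sqrt{r_0r_i}\right),
$$

which is (8). Hence $\dot U\le-\delta|\Omega|^2$ for some $\delta>0$. Integration gives $\delta\|\Omega\|_t^2\le U(0)$, and Lemma 2 applies.

For $W=\mathrm{diag}(r_i)$, the constant $\nu$ in $q_i$ becomes $\nu r_i$. Take $\nu=4$ and $p_i=2$. The same identity gives the condition $c_i<8r_i$, that is, $d_i>1/(8R_ia_i)$. ∎

**Remark 1 (Scalability).** Condition (8) involves the other DGs only through $r_0$. It remains true when DGs are removed, and when DGs satisfying (8) with $r_i\ge r_0$ are added. No retuning is needed as long as the communication graph stays connected.

### 3.4 Sharpness of the Threshold

**Theorem 2 (Necessity).** *Let Assumption 1 hold with $W=\mathbb I$, and suppose that $d_i<d_i^\star$ for some $i$.*

*(a) For the same $n$ DGs and any $k\ge0$, there are time constants, a connected communication graph and a radial network for which the closed loop has an unstable equilibrium.*

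*(b) There is a finite set of copies of DG $i$ and of a DG attaining $r_0$ with the following property. For any inner-loop time constants, $k\ge0$, connected graph and $\bar\tau>0$, there is one radial network on which the closed loop has an unstable equilibrium for all $\tau_p,\tau_d$ with entries at most $\bar\tau$.*

The proof places a lightly damped network resonance where the DGs supply negative damping.

**Lemma 4 (Destabilizing network).** *Let the $n\times n$ matrix $Z(s)$ be analytic and invertible near $\mathrm j\varpi$, with $\varpi>0$. Suppose that $\mathrm{Re}\,\phi^\top Z(\mathrm j\varpi)^{-1}\phi<0$ for some $\phi\in\mathbb R^n$. Then there is a star network with positive parameters, with the DGs on distinct leaves, for which*

$$
\det\left[N(s)+\beta^{\mathcal G\top}Z(s)^{-1}\beta^{\mathcal G}\right] \tag{10}
$$

*has a simple zero with positive real part.*

*Proof.* Perturb $\phi$ so that no entry vanishes. Take a hub $0$ and leaves $1,\dots,n+1$, with DG $l$ on leaf $l$. Let $\psi=(\psi_0,\phi,-1)$ with $0<\psi_0<\min_l|\phi_l|$. Since $\psi$ has entries of both signs, there is a positive diagonal matrix $\hat C$ with $\mathbf 1^\top\hat C\psi=0$. For the line to leaf $l$, put

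$$
\hat L_l=\frac{1-\psi_0/\psi_l}{\varpi^2\hat C_l}>0,
$$

and let $\hat Y=\beta^{\mathcal E\top}\hat L^{-1}\beta^{\mathcal E}$.

Row $l\ge1$ of $(\hat Y-\varpi^2\hat C)\xi=0$ says that $\xi_l=\xi_0\psi_l/\psi_0$. The sum of all rows vanishes at $\xi=\psi$. Thus the kernel of this symmetric matrix is spanned by $\psi$.

For $\delta>0$, take

$$
C^{\mathcal N}=\hat C/\delta,\qquad L^{\mathcal E}=\delta\hat L,\qquad R^{\mathcal E}=\delta^3\mathbb I,\qquad G^{\rm cte}=\delta\mathbb I .
$$

Then $\delta^{n+2}$ times (10) equals

$$
D(s,\delta)=\det\left[s\hat C+\delta^2\mathbb I+\beta^{\mathcal E\top}(s\hat L+\delta^2\mathbb I)^{-1}\beta^{\mathcal E}+\delta\beta^{\mathcal G\top}Z(s)^{-1}\beta^{\mathcal G}\right].
$$

At $(\mathrm j\varpi,0)$ the matrix is $(\hat Y-\varpi^2\hat C)/(\mathrm j\varpi)$, whose adjugate is $\kappa\psi\psi^\top$ with $\kappa\ne0$. At that point Jacobi's formula gives

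$$
\partial_sD=2\kappa\,\psi^\top\hat C\psi,\qquad \partial_\delta D=\kappa\,\phi^\top Z(\mathrm j\varpi)^{-1}\phi .
$$

The implicit function theorem yields a simple zero $s(\delta)$ with $s(0)=\mathrm j\varpi$ and $\mathrm{Re}\,s'(0)>0$. Take $\delta$ small. ∎

*Proof of Theorem 2.* We begin with three observations.

*Choice of equilibrium.* Any $\bar v$ with $\sum_l\gamma_l(\bar v_l)=0$ belongs to an equilibrium for suitable load currents. Choose any $\lambda_s$ and define $\bar I$ by (5). With the DGs on distinct buses, the first equation of (2) fixes their bus voltages. Assign the other bus voltages freely. The remaining equations of (2) define $\bar I^{\mathcal E}$ and $I^{\rm cte}$, and $\mathcal L\bar\zeta=-\gamma(\bar v)$ is solvable.

*Linearization.* Put $F=\mathbb I-T$ and

$$
h_l(s)=\frac{\omega'(\bar v_l)}{\sigma_ls+\gamma_l'(\bar v_l)},\qquad Z(s)=R+sL^{\mathcal G}+\mathrm{diag}(h_l(s))F(s)\Lambda .
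$$

For modes $\mathrm e^{st}$ with $\mathrm{Re}\,s>0$, the linearized equations reduce to $Z(s)\tilde I=-\beta^{\mathcal G}\tilde V$ and $N(s)\tilde V=\beta^{\mathcal G\top}\tilde I$. A zero of (10) in the open right half-plane is therefore an eigenvalue. Its eigenvector satisfies $\mathbf 1^\top\tau_d\tilde\zeta=0$, so the equilibrium is unstable on its level set.

*A real test.* Let $Z_0=R+\mathrm{diag}(h_l)F_0\Lambda$, where $h_l\ge0$ and $F_0$ is a real orthogonal projector. Then

$$
Z_0=R\Lambda^{-1}\left(\mathbb I+\Lambda R^{-1}\mathrm{diag}(h_l)F_0\right)\Lambda .
$$

This is invertible, since a product of two positive semidefinite matrices has nonnegative eigenvalues. For $y\in\mathbb R^n$ and $\phi=Z_0\Lambda^{-1}y$,

$$
\phi^\top Z_0^{-1}\phi=\sum_l\left(r_ly_l^2+a_lh_ly_l(F_0y)_l\right). \tag{11}
$$

We will make (11) negative by means of

$$
\Phi(\chi)=r_i(1-\chi)^2+4r_0\chi-c_i\chi(1-\chi),\qquad 0<\chi<1 .
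$$

With $\theta=\chi/(1-\chi)$,

$$
\frac{\Phi(\chi)}{\chi(1-\chi)}=\frac{r_i}{\theta}+4r_0(1+\theta)-c_i .
$$

The minimum over $\theta>0$ is $4(r_0+\sqrt{r_0r_i})-c_i$, which is negative by hypothesis. Fix a rational $\chi$ with $\Phi(\chi)<0$.

**Part (a).** Take $\bar v_i=0$ and choose the other $\bar v_l$ so that $\sum_l\gamma_l(\bar v_l)=0$. The hypothesis of Lemma 4 is an open condition on $Z(\mathrm j\varpi)$. It therefore suffices to verify it for a limit of attainable values.

We may let $\varpi\to0$, which removes the term $\mathrm j\varpi L^{\mathcal G}$, while choosing $\varpi\sigma_l$, $\varpi\tau_p$ and $\varpi\tau_d$ freely. In the limit we can thus have $h_l=0$ for $l\ne i$ and $h_i=1/(d_i+\mathrm j\vartheta)$, for any $\vartheta\ge0$.

Pick a partner $o\ne i$ and constants $\mu,t_1,t_2>0$. Let $\mathcal L=\epsilon\mathcal L_\epsilon$ and $\varpi\tau_d=(2\epsilon^2/\mu)\mathbb I$, where the connected Laplacians $\mathcal L_\epsilon$ tend to that of the single unit edge $\{i,o\}$ as $\epsilon\to0$. Let the entries of $\varpi\tau_p$ be $t_1$ at $i$ and $t_2$ at $o$, and tend to zero elsewhere. Then $M(\mathrm j\varpi)\to\mathrm j\Xi$, where $\Xi$ vanishes outside the $\{i,o\}$ block and equals

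$$
\begin{pmatrix}t_1-\mu&\mu\\ \mu&t_2-\mu\end{pmatrix}
$$

on it. Hence $F\to\mathrm j\Xi(\mathbb I+\mathrm j\Xi)^{-1}$.

Suppose first that $r_i>r_0$, and choose $o$ with $r_o=r_0$. Take $\vartheta=0$, $t_1=\mu(1+\sqrt\chi)$ and $t_2=\mu(1+1/\sqrt\chi)$, and let $\mu\to\infty$. Then $F$ tends to the orthogonal projector $F_0$ onto the vector with entries $(\sqrt\chi,1)$ on $\{i,o\}$ and zero elsewhere. Let $y$ have entries $(1-\chi,-2\sqrt\chi)$ there and zero elsewhere. Then $(F_0y)_i=-\chi$, and (11) equals $\Phi(\chi)<0$.

Suppose next that $r_i=r_0$, so that $d_i<1/(8R_ia_i)$. Take $\vartheta=\sqrt3d_i$, $\mu=1$ and $t_1=1-1/\sqrt3$, and let $t_2\to\infty$. In the limit, the only nonzero entry in row $i$ of $F$ is $F_{ii}=\mathrm e^{-\mathrm j\pi/3}/2$, while $h_i=\mathrm e^{-\mathrm j\pi/3}/(2d_i)$. The limit of $Z$ is diagonal and invertible, with

$$
\mathrm{Re}\,Z_{ii}=R_i-\frac1{8a_id_i}<0 .
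$$

Take $\phi$ to be the $i$th unit vector. In both cases Lemma 4 proves (a).

**Part (b).** Write $\chi=n_2/n_1$ with $n_2$ even. Use $n_1$ copies of DG $i$ at $\bar v=0$, and $n_2$ copies of a DG attaining $r_0$. Put half of the latter at $\bar v=v_+$ and half at the value $v_-$ determined by $\sum_l\gamma_l(\bar v_l)=0$. As $v_+\to\infty$ we have $v_-\to-\infty$, so $h_l(0)\to0$ on the second group.

Let $Z_0=R+\mathrm{diag}(h_l(0))\Pi\Lambda$. Take $y_l=1-\chi$ on the first group and $y_l=2$ on the second. The mean of $y$ is $1$, so (11) tends to $n_1\Phi(\chi)<0$. Fix $v_+$ for which (11) is negative. Lemma 4, applied to the constant matrix $Z_0$, gives a network and a simple zero $s_0$ with $\mathrm{Re}\,s_0>0$.

Divide all capacitances and line inductances of this network by $\epsilon>0$. This does not affect equilibria. At the point $\epsilon s$, the determinant (10) of the actual closed loop becomes

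$$
\det\left[N(s)+\beta^{\mathcal G\top}Z(\epsilon s)^{-1}\beta^{\mathcal G}\right],
$$

where $N$ is the unscaled admittance. By Lemma 3, $Z(\epsilon s)\to Z_0$ as $\epsilon\to0$, uniformly near $s_0$ and uniformly over $\tau_p,\tau_d$ with entries at most $\bar\tau$. For one small $\epsilon$, Rouché's theorem gives a right half-plane zero for all these time constants. ∎

**Remark 2 (Scope of the converse).** These networks are worst cases. Their load currents may have either sign, and the saturated equilibrium in (b) may exceed the current ratings. Theorem 2 limits certificates that, like the leakage condition of [1], use no line or load data. A particular network may be stable with less leakage.

### 3.5 Refinements for a Fixed Set of Generators

For $\nu>0$, define

$$
m_i(\nu)=\min\left\{\nu-\frac{\nu^2}{4r_i},\ \frac{4r_i\nu-(c_i-\nu)^2}{4(r_i+c_i)}\right\}.
$$

**Theorem 3 (Collective conditions).** *Let Assumption 1 hold with $W=\mathbb I$.*

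*(a) If $\mathrm{diag}(m_i(\nu))+\nu k\mathcal L\succ0$ for some $\nu>0$, the closed loop is G.E.S. for every network and all time constants.*

*(b) Suppose that, for some diagonal $P\succ0$,*

$$
P\,\mathrm{diag}(d_i)\succ\tfrac14Q^\top R^{-1}Q,\qquad Q=\mathbb I-\Lambda\Pi P. \tag{12}
$$

*Then for every network, graph and $k$ there is $\bar\tau>0$ such that the closed loop is G.E.S. whenever the entries of $\tau_p$ and $\tau_d$ are at most $\bar\tau$.*

*Proof.* (a) Consider the following quadratic forms in $(\Omega,e,\lambda)\in\mathbb R^3$:

$$
f=r_i(e+\lambda)^2-a_i\Omega(e+\lambda)-\nu\lambda e,\qquad g=a_i(d_i\Omega^2+\Omega e).
$$

If $g\le0$, then $a_i\Omega=-\theta c_ie$ for some $\theta\in[0,1]$. After this substitution, $f$ is affine in $\theta$. Minimizing over $e$ at $\theta=0$ and $\theta=1$ gives $f\ge m_i(\nu)\lambda^2$. If also $\lambda=0$, then $f\ge r_ie^2$, and $e=0$ forces $\Omega=0$.

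For every $\epsilon>0$, the form $f-(m_i-\epsilon)\lambda^2$ is therefore positive at all nonzero points of the cone $g\le0$. By compactness, it is at least $\delta\Omega^2$ on that cone for some $\delta>0$.

The S-lemma [12] states that if a quadratic form $g$ takes a negative value, and a quadratic form $f_1$ is nonnegative wherever $g\le0$, then $f_1+pg\ge0$ everywhere for some $p\ge0$. It supplies weights $p_i\ge0$ with

$$
q_i\ge(m_i-\epsilon)\tilde\lambda_i^2+\delta\Omega_i^2 .
$$

For small $\epsilon$, (9) gives $\dot U\le-\delta|\Omega|^2$, and Lemma 2 applies.

(b) Put $\eta=\tilde\lambda-(\mathbb I-\Pi)\tilde y$, so that $\tilde e=\Pi\Lambda\tilde I-\eta$. Let $U=H_e+\sum_iP_iS_i$. Use (6), complete the square in $\tilde I$ and apply (12) to get

$$
-\dot U\ge\tilde I^\top R\tilde I-\tilde I^\top Q\Omega+\Omega^\top P\,\mathrm{diag}(d_i)\Omega-\Omega^\top P\eta\ge\delta|\Omega|^2-\Omega^\top P\eta .
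$$

The signal $\eta$ is an output of (7), with transfer matrix $(T(s)-\mathbb I+\Pi)\Lambda Y(s)$. Since $sY(s)$ is bounded on the imaginary axis, Lemma 3 gives

$$
\|\eta\|_t\le C\bar\tau\|\Omega\|_t+C_0|\tilde X(0)|,
$$

where $C$ does not depend on the time constants. If $C\bar\tau|P|<\delta$, integration yields the hypothesis of Lemma 2. ∎

**Remark 3 (Relation to [1]).** Read the inverse of the singular matrix $\mathcal L(\mathbb I+k\mathcal L)^{-1}\mathcal L$ in [1] as a pseudoinverse. The leakage condition there then requires

$$
\mathrm{diag}(B_i)\succeq\tfrac14Q^\top R^{-1}Q\quad\text{with }P=\mathrm{diag}(K_i).
$$

Since $\rho(0)>0$, this implies (12). Theorem 3(b) frees the choice of $P$ and drops the requirement $\tau_p\ll\tau_d$.

For identical DGs, the condition of [1] is $B\ge\max\{1,(K/a-1)^2\}/(4R)$, whereas $B\ge K/(8Ra)$ suffices for Theorem 1. The second bound is never larger, and the two agree only at $K=2a$.

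### 3.6 Stability without Permanent Leakage

Let $Y_0=Y(0)$ and $N_0=N(0)+\beta^{\mathcal G\top}R^{-1}\beta^{\mathcal G}$. A matrix with nonpositive off-diagonal entries and positive row sums has a nonnegative inverse with positive diagonal. This applies to $N_0$. Moreover,

$$
Y_0=R^{-1}-R^{-1}\beta^{\mathcal G}N_0^{-1}\beta^{\mathcal G\top}R^{-1},\qquad Y_0\mathbf 1=R^{-1}\beta^{\mathcal G}N_0^{-1}G^{\rm cte}\mathbf 1>0,
$$

so it also applies to $Y_0$. Hence $u^0=Y_0^{-1}a$ has positive entries, where $a=\mathrm{col}(a_i)$. Define

$$
\mathcal M=W\Pi_W\Lambda Y_0\,\mathrm{diag}(u^0).
$$

Then $\mathcal M\mathbf 1=0$ and $\mathbf 1^\top\mathcal M=0$.

**Theorem 4 (G.E.S. with slow integrators).** *Let Assumption 1 hold, and suppose that*

$$
x^\top\mathcal Mx>0\quad\text{for all nonzero }x\perp\mathbf 1. \tag{13}
$$

*There is $\sigma^\star$ such that the closed loop is G.E.S. whenever $\tau_i/K_i\ge\sigma^\star$ for all $i$, including when $B_i=0$. The constant $\sigma^\star$ depends only on the ratings, the outer loop and the electrical parameters other than $I^{\rm cte}$.*

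*Condition (13) holds for every network if $W$ is a multiple of $\mathrm{diag}(a_i)$. In particular, it holds for the controller of [1] when the ratings are equal.*

*Proof.* If $W=\mathrm{diag}(a_i)$, then

$$
\mathcal M=\left(Y_0-\frac{a(Y_0\mathbf 1)^\top}{\mathbf 1^\top a}\right)\mathrm{diag}(u^0).
$$

All off-diagonal entries are negative, and all row and column sums vanish. The symmetric part is thus the Laplacian of a complete weighted graph, which gives (13). Scaling $W$ only scales $\mathcal M$.

Now assume (13), so that $x^\top\mathcal Mx\ge\delta|\Pi x|^2$ for some $\delta>0$. Put

$$
x_i=\Omega_i/u_i^0,\qquad f=W\tilde e,\qquad \mu=\min_iw_i\sigma_iu_i^0 .
$$

Below, $C$ denotes constants depending only on the data allowed for $\sigma^\star$. Constants $C_0$ may depend on all parameters, but not on $t$ or on the solution.

*Step 1: the lag of the linear part.* Let $\hat z=z+\mathcal A^{-1}\mathcal B\Omega$. Then $\dot{\hat z}=\mathcal A\hat z+\mathcal A^{-1}\mathcal B\dot\Omega$, and the steady-state gain from $x$ to $f$ is $\mathcal M$. Hence

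$$
\|\hat z\|_t+|\hat z(t)|\le C\|\dot x\|_t+C_0|\tilde X(0)|,\qquad |f-\mathcal Mx|\le C|\hat z|. \tag{14}
$$

Multiply $\sigma_i\dot v_i+\Gamma_i=-\tilde e_i$ by $w_i\dot x_i$ and sum over $i$. Since $0<\omega'\le1$, this gives $\mu|\dot x|^2+\dot\Psi\le-\dot x^\top f$, where

$$
\Psi=\sum_i\frac{w_i}{u_i^0}\int_{\bar v_i}^{v_i}\left(\gamma_i(s)-\gamma_i(\bar v_i)\right)\omega'(s)\,ds,\qquad 0\le\Psi\le C_0|\tilde v|^2 .
$$

Therefore $\|\dot x\|_t\le\|f\|_t/\mu+C_0|\tilde X(0)|$. Let $E=\|\dot x\|_t+\|\hat z\|_t+|\hat z(t)|$. By (14), $\|f\|_t\le C(\|\Pi x\|_t+E)$, and for large $\mu$ we obtain

$$
E\le\frac C\mu\|\Pi x\|_t+C_0|\tilde X(0)|. \tag{15}
$$

*Step 2: the common mode.* Let $x_m=\mathbf 1^\top x/n$ and $\kappa=\mathbf 1^\top\tau_p\mathbf 1$. By (4), $\mathbf 1^\top f=\frac d{dt}\mathbf 1^\top\tau_p\tilde\lambda$. The constant input $x=\mathbf 1$ produces the steady state $\tilde y=\tilde\lambda=\mathbf 1$. Thus

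$$
\mathbf 1^\top\tau_p\tilde\lambda=\kappa x_m+\xi,\qquad |\xi|\le C(|\Pi x|+|\hat z|).
$$

Integration by parts gives

$$
\int_0^tx^\top f=\int_0^t(\Pi x)^\top f+\left[\tfrac\kappa2x_m^2+x_m\xi\right]_0^t-\int_0^t\dot x_m\xi .
$$

Using (13), (14) and Young's inequality, we find

$$
\int_0^tx^\top f\ge\tfrac\delta2\|\Pi x\|_t^2-CE^2-C|x(t)|^2-C_0|\tilde X(0)|^2. \tag{16}
$$

*Step 3: conclusion.* Let $S=\sum_iw_iS_i/u_i^0$ and $d_*=\min_iw_id_i/u_i^0$. Since $\rho(0)>0$, we have $d_*>0$ even when $B_i=0$. Also $S\ge\mu|x|^2/2$, and (6) gives $\dot S\le-d_*|\Omega|^2-x^\top f$. Integrating and inserting (15) and (16) yields

$$
\left(\frac\mu2-C\right)|x(t)|^2+\left(\frac\delta2-\frac C{\mu^2}\right)\|\Pi x\|_t^2+d_*\|\Omega\|_t^2\le C_0|\tilde X(0)|^2 .
$$

Both brackets are nonnegative once $\mu$ exceeds a bound depending only on $C$ and $\delta$. Lemma 2 completes the proof. ∎

### 3.7 Practical Guidelines for Stability Guarantees

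If the network and the communication speed are unknown, fix a lower bound $r_0$ valid for all present and future DGs. Then choose each $B_i$ just large enough for (8). By (5), the resulting sharing error is $|\gamma_i(\bar v_i)|$.

If accurate sharing matters more and the network is known, take $W=\mathrm{diag}(a_i)$, $B_i=0$ and slow integrators. Since $1-\tanh t\le2\mathrm e^{-2t}$, (5) then gives

$$
\left|\frac{\bar I_i}{a_i}-\lambda_s\right|\le\frac{2\alpha|\bar v_i|}{K_i}\,\mathrm e^{-2b(v_{\rm pos}-|\bar v_i|)} .
$$

The error is thus exponentially small for a DG that settles away from its saturation limits.

## 4. Case Studies

We evaluate the conditions for the four DGs of [1, Table 1], with $W=\mathbb I$. The numbers come directly from the formulas, and no simulation is used.

| DG | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $a_i$ [A] | 12 | 4 | 8 | 8 |
| $R_i$ [Ω] | 0.075 | 0.06 | 0.0825 | 0.09 |
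| $r_i$ [W] | 10.8 | 0.96 | 5.28 | 5.76 |
| $d_i^\star$, rounded up | 0.718 | 0.521 | 0.623 | 0.604 |

### 4.1 Case Study 1: The Initial Gain

For $K_i=48$, [1] reports a required leakage of $349.5$ and rejects it as incompatible with the time-scale separation. By Theorem 1, $B_i=34.5$ suffices for all time constants.

### 4.2 Case Study 2: The Final Tuning

The tuning adopted in [1] is $K_i=10$, $B_i=6.45$ and $k=10$, so $d_i\ge0.645$. The proof of Theorem 3(a) shows that $m_i$ is nondecreasing in $d_i$. For $\nu=5$, the four values $m_i$ are therefore at least

$$
\underline m=(0.26,\,-1.52,\,0.71,\,0.83).
$$

Every connected graph on four nodes with unit weights has $\mathcal L\succeq(2-\sqrt2)\Pi$, so $\nu k\mathcal L\succeq29\Pi$. By a Schur complement, $\mathrm{diag}(\underline m)+29\Pi\succ0$ is equivalent to

$$
\sum_i\frac{\underline m_i}{\underline m_i+29}>0 .
$$

This sum exceeds $0.005$. By Theorem 3(a), the tuning is G.E.S. on any such graph, for every network and all time constants.

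### 4.3 Case Study 3: Changing the Set of Generators

If $\rho(0)<0.72$, the same tuning has $d_1<d_1^\star$. By Theorem 2(b), some microgrid built from copies of DG 1 and DG 2 is then unstable even with arbitrarily fast communication. Raising $B_1$ alone to $7.18$ satisfies (8). It gives G.E.S. for every microgrid assembled from these four types under Assumption 1.

## 5. Conclusion and Future Work

The nested controller of [1] needs no time-scale separation once the leakage exceeds the threshold (1). Apart from the case of equality, this threshold is exact in two senses: for a fixed set of DGs over all networks, graphs and time constants, and for arbitrary numbers of these DGs over all networks under fast communication. On a given network, slow integrators can replace the permanent leakage whenever (13) holds, which includes equal ratings and the rating-weighted outer loop.

Communication delays and constant-power loads are not covered. The exact threshold for a fixed set of DGs with a fixed graph also remains open, since Theorem 3 gives only sufficient conditions.
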